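\documentclass[11pt]{article}

\usepackage[margin=0.95in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Lem}{Lemma}
\newtheorem{Th}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}
\renewcommand{\theassump}{C\arabic{assump}}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\trans}{^{\mathrm{T}}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{Efficient Estimation of the Treatment Effect on the Treated\\ with a Shadow Variable: A Short Proof}
\author{Claude}
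\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ghosh, Shan, Yu and Zhao studied the average treatment effect on the treated (ATT) when treatment assignment depends, through a parametric model, on the untreated potential outcome. They showed that a cross-fitted estimator of the assignment parameter and the ATT is asymptotically normal and semiparametrically efficient. We give a short, self-contained proof of this theorem. One inversion lemma linearizes both the estimator and the parameter, and one closed-form reweighting of the true law shows that the resulting influence function is a score. No tangent space is computed, and no general theorem on debiased machine learning or on moment restrictions is invoked. The proof needs no convergence rate for the nuisance estimates.
\end{abstract}

{\small\noindent\textbf{\textit{Keywords:}} Causal inference, cross-fitting, least favorable submodel, semiparametric efficiency, shadow variable\par}

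\section{Introduction}\label{sec:intro}

The average treatment effect on the treated (ATT) measures what a treatment does for the subjects who receive it. Its efficiency theory under ignorable assignment is due to \citet{Hahn1998}. Ignorability fails when assignment depends on the untreated potential outcome, but the ATT may then be recovered with a shadow variable, which predicts that outcome and is excluded from the assignment mechanism. For a parametric mechanism indexed by $\theta$, Theorem~1 of \citet{GSYZ} states that a cross-fitted estimator of $\theta$ and the ATT is asymptotically normal and attains the semiparametric efficiency bound.

Their proof has two parts. For the bound, they derive three nuisance tangent spaces and the orthogonal complement of their sum, and solve for the component of the efficient influence function in each of the four spaces. For the limit distribution, they verify Neyman orthogonality and appeal to Theorem~3.3 of \citet{DML}, which rests on maximal inequalities for empirical processes and on bounds for second Gateaux derivatives.

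Other routes are available. The identifying moment restriction is familiar from nonignorable nonresponse \citep{DH2010,WangShaoKim2014}. Efficiency in that setting was studied by \citet{RotnitzkyRobins1997}, and the bound is attained by \citet{MorikawaKim2021} with a working model or a kernel smoother, and by \citet{AiLintonZhang2018} with a growing set of moments. The bound can also be extracted from the general theory of conditional and sequential moment restrictions \citep{Chamberlain1987,Chamberlain1992,BrownNewey1998,HristachePatilea2011,AiChen2012}. This moves the work into that theory, which uses multinomial approximation, a description of the whole tangent space, or a limit of unconditional moment models. On the estimation side, the closest argument to ours is that of \citet{ChenChenLewis2020}. They show by elementary means that cross-fitted instruments need no convergence rate, an idea that goes back to \citet{Bickel1982} and \citet{Schick1986}. Their model is linear, so their estimator is explicit, and they quote the efficiency bound from Chamberlain.

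In this paper, we prove both parts of the theorem directly, in three steps. First, we show that the model is equivalent to two moment restrictions, so that the estimating function is unbiased whatever nuisance functions are inserted. Second, we note that the estimator and the parameter of a nearby law therefore solve two perturbations of the same equation. A single lemma inverts that equation, and gives consistency, the root-$n$ rate, asymptotic linearity and pathwise differentiability. Third, we write down a submodel whose score is the estimating function itself. Its density, \eqref{eq:path} below, replaces all of the tangent space calculations.

Certifying efficiency by one least favorable submodel is the method of \citet{Stein1956}; see also \citet{Newey1990}, and \citet{KomunjerVuong2010} for conditional quantiles. For moment restrictions, such submodels are often built by exponential tilting \citep[e.g.,][]{Sueishi2026}, which involves an implicit multiplier and a normalizing constant. We avoid both by a linear correction, of the kind used for implied probabilities \citep{BackBrown1993,BonnalRenault2004} and for adjusting scores \citep{HristachePatilea2011}. The inversion lemma adapts the usual rate argument for estimating equations \citep{PakesPollard1989}. The estimator, its influence function and the bound are those of \citet{GSYZ}. Our contribution is the shorter proof, together with the removal of their $o_p(n^{-1/4})$ rate condition.

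Section~\ref{sec:prelim} describes the model, Section~\ref{sec:est} obtains the efficiency bound, and Section~\ref{sec:tech} states the theorem and derives its hypotheses from the original ones. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Let $T\in\{0,1\}$ be the treatment, $Y_0$ and $Y_1$ the potential outcomes, and $Y=TY_1+(1-T)Y_0$. The covariates are $X=(U,Z)$, where $Z$ is the shadow variable. We observe $n$ independent copies of $W=(T,Y,X)$ from a fixed law $P$. The model and the ATT are
\begin{equation}\label{eq:model}
\pr(T=1\mid Y_0,X)=\pi(Y_0,U;\theta),\qquad \Delta=\E(Y_1-Y_0\mid T=1),
\end{equation}
with $\pi$ known and $\theta\in\mR^d$. Put $\psi=(\theta\trans,\Delta)\trans$ and $p=\pr(T=1)$. A superscript $0$ marks true values, a dot denotes the derivative in the parameter at its true value, and $\Pn$ is the sample average. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{P,q}$ for the $L_q(P)$ norm.

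\begin{assump}\label{as:reg}
The parameter $\psi$ ranges over a compact set $\calB=\calB_1\times\calB_2$ with $\psi^0$ in its interior. The outcomes take values in a fixed bounded set. For some $c>0$ we have $c<\pi<1-c$, and $\pi$ has a bounded continuous derivative in $\theta$.
\end{assump}

This assumption is in force throughout. Let $\calP$ be the set of laws of $W$ generated by \eqref{eq:model} with $\psi\in\calB$. As in Section~3.1 of \citet{GSYZ}, the law of $X$ and the laws of $Y$ given $(X,T)$ vary freely. Their completeness condition serves to identify the true parameter. We shall not need it, because Assumption~\ref{as:id} below does this.

Define the odds of treatment and the residual
\begin{equation}\label{eq:rho}
r(\theta)=\frac{\pi(Y,U;\theta)}{1-\pi(Y,U;\theta)},\qquad
\rho(\theta)=T-(1-T)r(\theta)=\frac{T-\pi(Y_0,U;\theta)}{1-\pi(Y_0,U;\theta)}.
\end{equation}
Both are bounded functions of $W$, and we write $r$ and $\rho$ for their values at $\theta^0$. The residual equals $1$ for a treated subject and is at most $-c$ for a control. Hence
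\begin{equation}\label{eq:sign}
\rho T=T,\qquad \rho\,\rho(\theta)\ge c^2\quad\text{for all }\theta.
\end{equation}
The following description of the model is proved in Appendix~\ref{app:model}.

\begin{Lem}\label{lem:model}
A law of $W$ is generated by \eqref{eq:model} with parameter $\psi$ if and only if, under that law,
\begin{equation}\label{eq:moments}
\E\{\rho(\theta)\mid X\}=0\qquad\text{and}\qquad \E\{\rho(\theta)Y-T\Delta\}=0.
\end{equation}
\end{Lem}

\section{Estimation}\label{sec:est}

We first recall what efficiency means. A \emph{path} with \emph{score} $s\in L_2(P)$ is a family $P_t\in\calP$, defined for small $t>0$, such that $\int\{t^{-1}(\sqrt{dP_t}-\sqrt{dP})-\frac12s\sqrt{dP}\}^2\to0$ as $t\to0$. Let $\psi_t$ be the parameter of $P_t$; if there are several, any one may be selected. A mean-zero, square-integrable vector $\chi(W)$ is a \emph{gradient} if $\psi_t-\psi^0=t\,\E(\chi s)+o(t)$ along every path.

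If $\chi$ is a gradient and every linear combination of its coordinates is a score, then $\chi$ is the efficient influence function and $\E(\chi\chi\trans)$ is the semiparametric efficiency bound. In that case the limit law of any regular estimator is $N\{0,\E(\chi\chi\trans)\}$ convolved with some distribution, while an estimator equal to $\psi^0+\Pn\chi+o_p(n^{-1/2})$ is regular and attains the bound \citep[Theorem~25.20 and Lemma~25.23]{vdV1998}.

\begin{table}[htbp]
\centering
\caption{The quantities of \citet[Table~1]{GSYZ}, expressed through the residual}
\label{tab:notation}
\smallskip
\begin{tabular}{ll}
\toprule
Functions of $X$ & Constants\\
\midrule
$w=\E(T\mid X)$ & $M=\E(AA\trans/B)$\\
$A=-\E(\dot\rho\mid X)$ & $Q=-\E(Y\dot\rho)$\\
$B=\E(\rho^2\mid X)$ & $D=\E(VA/B)$\\
$V=\E(\rho^2Y\mid X)-\Delta^0w$ & \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Estimating Function for $\theta$ and $\Delta$}

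For a function $h=(h_1,h_2,h_3)$ of $X$ with values in $\mR^d\times\mR\times\mR$, let
\begin{equation}\label{eq:G}
G(\psi,h)=\begin{pmatrix}\rho(\theta)h_1\\ p^{-1}\{\rho(\theta)(Y-h_2+\Delta h_3)-T\Delta\}\end{pmatrix}.
\end{equation}
By Lemma~\ref{lem:model}, this has mean zero under every law with parameter $\psi$, for \emph{every} bounded $h$. In the notation of Table~\ref{tab:notation}, take
\[
h^0=B^{-1}\bigl(A,\ \E(\rho^2Y\mid X),\ w\bigr).
\]
Since $B\ge c^2$, we may fix a version of $h^0$ that is bounded everywhere. Write $G(\psi)=G(\psi,h^0)$ and $G^0=G(\psi^0)=(S\trans,\phi)\trans$, so that
\[
S=\rho A/B,\qquad \phi=p^{-1}\{\rho(Y-V/B)-T\Delta^0\}.
\]
Lemma~\ref{lem:model} and $\rho T=T$ give
\begin{equation}\label{eq:orth}
\E(\rho\mid X)=0,\qquad \E(\phi)=0,\qquad \E(\rho\phi\mid X)=p^{-1}\{\E(\rho^2Y\mid X)-V-\Delta^0w\}=0.
\end{equation}
Differentiating \eqref{eq:G} and conditioning on $X$, we find
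\begin{equation}\label{eq:J}
J\equiv\E(\dot G)=\E\begin{pmatrix}A\dot\rho\trans/B&0\\ p^{-1}(Y-V/B)\dot\rho\trans&p^{-1}(\rho w/B-T)\end{pmatrix}
=\begin{pmatrix}-M&0\\ p^{-1}(D-Q)\trans&-1\end{pmatrix}.
\end{equation}

\begin{assump}\label{as:id}
The matrix $M$ is nonsingular, and $\psi^0$ is the only zero in $\calB$ of $\mu(\psi)=\E\{G(\psi)\}$.
\end{assump}

Put $H=p^{-1}M^{-1}(D-Q)$. We have $\E(SS\trans)=M$, and $\E(S\phi)=0$ by \eqref{eq:orth}. Therefore
\begin{equation}\label{eq:chi}
\chi\equiv-J^{-1}G^0=\begin{pmatrix}M^{-1}S\\ \phi+H\trans S\end{pmatrix},\qquad
\Sigma\equiv\E(\chi\chi\trans)=\begin{pmatrix}M^{-1}&H\\ H\trans&H\trans MH+\E(\phi^2)\end{pmatrix}.
\end{equation}
The next lemma, proved in Appendix~\ref{app:invert}, will be applied once to the parameter and once to the estimator.

\begin{Lem}\label{lem:invert}
Let Assumptions~\ref{as:reg}--\ref{as:id} hold.
\begin{itemize}
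\item[(i)] There is a bounded matrix function $\Gamma(\psi)=\Gamma(W;\psi)$, continuous in $\psi\in\calB$, such that $G(\psi)=G^0+\Gamma(\psi)(\psi-\psi^0)$.
\item[(ii)] Let $0<\epsilon_n\to0$. If $\psi_n\in\calB$ and $\xi_n=O_p(\epsilon_n)$ satisfy $\|\xi_n+\mu(\psi_n)\|\le o_p(1)\|\psi_n-\psi^0\|$, then $\psi_n-\psi^0=-J^{-1}\xi_n+o_p(\epsilon_n)$.
\end{itemize}
\end{Lem}

\subsection{Efficiency Bound for $\theta$ and $\Delta$}

Two properties of $\chi$ have to be checked. Their proofs are in Appendices~\ref{app:gradient} and~\ref{app:score}.

\begin{prop}\label{prop:gradient}
Under Assumptions~\ref{as:reg}--\ref{as:id}, the function $\chi$ in \eqref{eq:chi} is a gradient.
\end{prop}

For the second property, fix $\alpha\in\mR^d$ and $\beta\in\mR$, and let $\rho_t=\rho(\theta^0+t\alpha)$. We perturb $P$ in the direction $\beta\phi$, and then subtract the multiple of $\rho$ that gives $\rho_t$ conditional mean zero:
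\begin{equation}\label{eq:path}
q_t=1+t\beta\phi-\rho\lambda_t,\qquad
\lambda_t=\frac{\E\{(1+t\beta\phi)\rho_t\mid X\}}{\E(\rho\rho_t\mid X)}.
\end{equation}
The denominator is at least $c^2$ by \eqref{eq:sign}.

\begin{prop}\label{prop:score}
Under Assumption~\ref{as:reg}, $dP_t=q_t\,dP$ defines a path with score $\alpha\trans S+\beta\phi$.
\end{prop}

Every linear combination of the coordinates of $\chi$ has this form. Thus $\chi$ is the efficient influence function and $\Sigma$ is the efficiency bound.

\section{Implementation and Asymptotic Properties}\label{sec:tech}

\citet{GSYZ} estimate $h^0$ through the five regressions
\[
\eta_1^0=\E(Y\mid X,T=1),\qquad
(\eta_2^0,\eta_3^0,\eta_4^0,\eta_5^0)=\E\{(1+r,\ r+r^2,\ r^2Y,\ \dot r)\mid X,T=0\}.
\]
Their estimating function is $G\{\psi,h(\eta)\}$, where
\begin{equation}\label{eq:heta}
h(\eta)=\eta_3^{-1}\bigl(\eta_5,\ \eta_1(\eta_2-1)+\eta_4,\ \eta_2-1\bigr).
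\end{equation}
To see that $h(\eta^0)=h^0$, split each conditional expectation according to $T$. The identity $\E(\rho\mid X)=0$ becomes $w=(1-w)(\eta_2^0-1)$, and then $B=(1-w)\eta_3^0$, $A=(1-w)\eta_5^0$ and $\E(\rho^2Y\mid X)=w\eta_1^0+(1-w)\eta_4^0$.

Fix $K$ and divide the sample, independently of the data, into folds $I_1,\dots,I_K$. Let $\wh h^{[-k]}$ be computed from the observations outside $I_k$. The original choice is $\wh h^{[-k]}=h(\wh\eta^{[-k]})$, but any other is allowed. With a subscript $i$ for evaluation at $W_i$, the estimator solves
\begin{equation}\label{eq:ee}
F_n(\psi)\equiv\frac1n\sum_{k=1}^K\sum_{i\in I_k}G_i(\psi,\wh h^{[-k]})=0.
\end{equation}
The unknown factor $p^{-1}$ has no effect on the roots.

\begin{assump}\label{as:nuis}
For each $k$, $\|\wh h^{[-k]}-h^0\|_{P,2}=o_p(1)$.
\end{assump}

\begin{Th}\label{th:main}
Let Assumptions~\ref{as:reg}--\ref{as:nuis} hold, and let the estimator $\wh\psi\in\calB$ solve \eqref{eq:ee}, or merely satisfy $F_n(\wh\psi)=o_p(n^{-1/2})$. Then
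\[
\sqrt n(\wh\psi-\psi^0)=-n^{-1/2}\sum_{i=1}^nJ^{-1}G_i^0+o_p(1)\xrightarrow{d}N(0,\Sigma),
\]
where $J$ is given by \eqref{eq:J} and
\[
\Sigma=\begin{pmatrix}M^{-1}&p^{-1}M^{-1}(D-Q)\\ p^{-1}(D-Q)\trans M^{-1}&p^{-2}(D-Q)\trans M^{-1}(D-Q)+\E(\phi^2)\end{pmatrix}.
\]
Moreover, $\wh\psi$ is regular and $\Sigma$ is the semiparametric efficiency bound in $\calP$.
\end{Th}

Appendix~\ref{app:main} contains the proof. The conclusion is that of \citet[Theorem~1]{GSYZ}. Their statement omits the minus sign in front of $J^{-1}$; the sign above agrees with their equations (3.4) and (3.7).

We now compare the hypotheses. The original theorem is stated under their Assumptions~1--2, and is proved in their Appendix~D under these together with their Assumptions~A1--A2. Each of our assumptions follows from that list.
\begin{itemize}
\item Their Assumption~1 contains Assumption~\ref{as:reg}. There, boundedness of the outcomes is written $Y_t=\Theta(1)$, and $\pi$ has three bounded derivatives.
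\item Their Assumption~A1(c) requires that $J$ be nonsingular and that $2\|\mu(\psi)\|\ge\min\{\|J(\psi-\psi^0)\|,c_0\}$ on $\calB$ for some $c_0>0$. This gives Assumption~\ref{as:id}.
\item Their Assumption~2 is the first condition of the next lemma with $o_p(n^{-1/4})$ in place of $o_p(1)$, and the envelope bound in their Assumption~A2(a,b) gives the second.
\end{itemize}

\begin{Lem}\label{lem:compare}
Let $\wh h^{[-k]}=h(\wh\eta^{[-k]})$. Under Assumption~\ref{as:reg}, Assumption~\ref{as:nuis} holds if, for some $q>2$ and each $k$,
\[
\|\wh\eta^{[-k]}-\eta^0\|_{P,2}=o_p(1)\qquad\text{and}\qquad \sup_{\psi\in\calB}\|G(\psi,\wh h^{[-k]})\|_{P,q}=O_p(1).
\]
\end{Lem}

The proof is in Appendix~\ref{app:compare}. We use neither the $n^{-1/4}$ rate, nor the entropy bound in their A2(b), nor any of the three conditions in their A2(c). What we retain from A1--A2 cannot simply be omitted: Appendix~\ref{app:examples} shows that Assumptions~1--2 alone do not imply the conclusion.

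\begin{Rem}
Equation \eqref{eq:ee} has a root with probability tending to one. Indeed, choose a closed ball in $\calB$ about $\psi^0$ on which $\|\psi-\psi^0-J^{-1}\mu(\psi)\|\le\|\psi-\psi^0\|/2$. By \eqref{eq:value} and \eqref{eq:slope}, $\sup_\calB\|F_n-\mu\|=o_p(1)$. So with probability tending to one, $\psi\mapsto\psi-J^{-1}F_n(\psi)$ maps the ball continuously into itself, and Brouwer's theorem applies.
\end{Rem}

\appendix
\section*{Appendix}

We write $\delta=\psi-\psi^0$ and let $C$ be a constant that may change from line to line. If $f(W;\psi)$ is bounded and has a bounded derivative in $\psi$, then
\begin{equation}\label{eq:lip}
\|f(W;\psi)-f(W;\psi^0)\|\le C\|\delta\|\qquad\text{for all }\psi\in\calB. \tag{$*$}
\end{equation}
This follows from the mean value theorem in a ball about $\psi^0$, and from boundedness outside it.

\section{Proof of Lemma~\ref{lem:model}}\label{app:model}

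By \eqref{eq:rho}, the assignment model in \eqref{eq:model} is equivalent to $\E\{\rho(\theta)\mid Y_0,X\}=0$. When this holds, the first restriction in \eqref{eq:moments} follows. The second then says exactly that $\Delta$ is the ATT, because
\[
\rho(\theta)Y-T\Delta=\rho(\theta)Y_0+T(Y_1-Y_0-\Delta).
\]
Conversely, let a law of $W$ satisfy \eqref{eq:moments}. Then $\E(T\mid X)=\E\{(1-T)r(\theta)\mid X\}$, and this quantity is positive since $r(\theta)\ge c$. Put $Y_1=Y$. For a control put $Y_0=Y$, and for a treated subject draw $Y_0$ from the probability distribution
\[
\E\{(1-T)r(\theta)1(Y\in\cdot\,)\mid X\}\big/\E(T\mid X).
\]
Then $\E\{Tf(Y_0)\mid X\}=\E\{(1-T)r(\theta)f(Y_0)\mid X\}$ for every bounded $f$, that is, $\E\{\rho(\theta)\mid Y_0,X\}=0$. \qed

\section{Proof of Lemma~\ref{lem:invert}}\label{app:invert}

(i) We use Carath\'eodory's form of the derivative. Set $\Gamma(\psi^0)=\dot G$ and, for $\delta\ne0$,
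\[
\Gamma(\psi)=\dot G+\{G(\psi)-G^0-\dot G\delta\}\,\delta\trans/\|\delta\|^2.
\]
This satisfies the required identity and is bounded by \eqref{eq:lip}. It is continuous away from $\psi^0$ because $G$ is continuous, and at $\psi^0$ because $G$ is differentiable there.

(ii) We have $\mu(\psi)=\bar\Gamma(\psi)\delta$, where $\bar\Gamma=\E(\Gamma)$ is continuous by bounded convergence and $\bar\Gamma(\psi^0)=J$. Hence $\|\mu(\psi)\|\ge\kappa\|\delta\|$ on $\calB$ for some $\kappa>0$. This holds near $\psi^0$ because $J$ is nonsingular, and elsewhere by compactness, since $\mu$ has no other zero. With $\delta_n=\psi_n-\psi^0$, the hypothesis gives $\{\kappa-o_p(1)\}\|\delta_n\|\le\|\xi_n\|$, so $\delta_n=O_p(\epsilon_n)$. Thus $\bar\Gamma(\psi_n)=J+o_p(1)$, and the hypothesis becomes $\xi_n+J\delta_n=o_p(\epsilon_n)$. \qed

\section{Proof of Proposition~\ref{prop:gradient}}\label{app:gradient}

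Take a path with score $s$, and let $\E_t$ denote expectation under $P_t$. Factoring $dP_t-dP$ as a difference of squares and applying the Cauchy--Schwarz inequality gives $\int|dP_t-dP-ts\,dP|=o(t)$. Since $G^0$ and $\Gamma$ are bounded,
\[
\xi_t\equiv\E_t(G^0)=t\,\E(G^0s)+o(t),\qquad (\E_t-\E)\Gamma(\psi_t)=O(t).
\]
Lemma~\ref{lem:model}, applied to $P_t$, yields
\[
0=\E_t\{G(\psi_t)\}=\xi_t+\mu(\psi_t)+\{(\E_t-\E)\Gamma(\psi_t)\}(\psi_t-\psi^0).
\]
Lemma~\ref{lem:invert}(ii), along any sequence $t\to0$, now gives $\psi_t-\psi^0=-J^{-1}\xi_t+o(t)=t\,\E(\chi s)+o(t)$. \qed

\section{Proof of Proposition~\ref{prop:score}}\label{app:score}

We compute conditional expectations from one fixed conditional law of $W$ given $X$. By \eqref{eq:orth}, $\rho_t$ may be replaced by $\rho_t-\rho$ in the numerator of $\lambda_t$. The quotient $(\rho_t-\rho)/t$ is uniformly bounded and tends to $\alpha\trans\dot\rho$, while the denominator of $\lambda_t$ is at least $c^2$ and tends to $B$. Therefore
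\[
\lambda_t/t\to-\alpha\trans A/B,\qquad (q_t-1)/t\to s\equiv\alpha\trans S+\beta\phi,
\]
almost surely and with uniform bounds. It follows that $q_t>0$ for small $t$, and that $(\sqrt{q_t}-1)/t\to s/2$ in $L_2(P)$.

Next, $\E(q_t)=1$ by \eqref{eq:orth}, and $\E(q_t\rho_t\mid X)=0$ by the definition of $\lambda_t$. So $P_t$ is a probability law that satisfies \eqref{eq:moments} with $\theta=\theta^0+t\alpha$ and $\Delta=\E(q_t\rho_tY)/\E(q_tT)$. This parameter tends to the interior point $\psi^0$, and Lemma~\ref{lem:model} shows that $P_t\in\calP$ for small $t$. \qed

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

For $i\in I_k$, let $e_i=(\wh h^{[-k]}-h^0)(X_i)$. Since \eqref{eq:G} is affine in $h$,
\[
F_n(\psi)=\Pn G(\psi)+\frac1n\sum_{i=1}^nL_i(\psi)e_i,\qquad
L(\psi)=\rho(\theta)\begin{pmatrix}\mathrm{Id}_d&0&0\\ 0&-1/p&\Delta/p\end{pmatrix}.
\]
Let $\E^{(k)}$ denote expectation given the folds and the observations outside $I_k$. Under this conditioning, the terms $L_i(\psi^0)e_i$ with $i\in I_k$ are independent. On the event that $\|\wh h^{[-k]}-h^0\|_{P,2}$ is finite, they have mean zero, each being $\rho$ times a function of $X$. Hence
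\[
\E^{(k)}\Bigl\|n^{-1/2}\sum_{i\in I_k}L_i(\psi^0)e_i\Bigr\|^2\le C\|\wh h^{[-k]}-h^0\|_{P,2}^2,\qquad
\E^{(k)}\Bigl(\frac1n\sum_{i\in I_k}\|e_i\|\Bigr)\le\|\wh h^{[-k]}-h^0\|_{P,2}.
\]
Both bounds are $o_p(1)$. By the conditional Markov inequality and summation over the $K$ folds, $n^{-1}\sum_i\|e_i\|=o_p(1)$ and
\begin{equation}\label{eq:value}
F_n(\psi^0)=\Pn G^0+o_p(n^{-1/2}).
\end{equation}

The law of large numbers holds uniformly in the parameter for a bounded function that is continuous in a parameter ranging over a compact set \citep[Lemma~2.4]{NeweyMcFadden1994}. Applying this to $\Gamma$, and \eqref{eq:lip} to $L$, we obtain, simultaneously for all $\psi\in\calB$,
\begin{equation}\label{eq:slope}
\|F_n(\psi)-F_n(\psi^0)-\mu(\psi)\|
\le\Bigl\{\sup_\calB\|\Pn\Gamma-\E(\Gamma)\|+\frac Cn\sum_{i=1}^n\|e_i\|\Bigr\}\|\delta\|=o_p(1)\|\delta\|.
\end{equation}
Thus Lemma~\ref{lem:invert}(ii) applies with $\psi_n=\wh\psi$, $\epsilon_n=n^{-1/2}$ and $\xi_n=F_n(\psi^0)-F_n(\wh\psi)=\Pn G^0+o_p(n^{-1/2})$. It gives $\wh\psi-\psi^0=\Pn\chi+o_p(n^{-1/2})$. The central limit theorem and \eqref{eq:chi} give the limit law, and Propositions~\ref{prop:gradient} and~\ref{prop:score} give regularity and efficiency. \qed

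\section{Proof of Lemma~\ref{lem:compare}}\label{app:compare}

We drop the fold index and take $\theta=\theta^0$ in \eqref{eq:G}. Since $|\rho|\ge c$, the first block shows that $\|\wh h_1\|_{P,q}=O_p(1)$. The difference of the last coordinate at two values of $\Delta$ gives the same bound for $\wh h_3$, and the last coordinate itself then gives it for $\wh h_2$.

Let $a=\|\wh\eta-\eta^0\|_{P,2}$. Because $\eta^0$ is bounded and $\eta_3^0\ge c$, formula \eqref{eq:heta} gives $\|\wh h-h^0\|\le C\|\wh\eta-\eta^0\|$ wherever $\|\wh\eta-\eta^0\|\le c/2$. The remaining values of $X$ have probability at most $4a^2/c^2$. By H\"older's inequality,
\[
\|\wh h-h^0\|_{P,2}\le Ca+\|\wh h-h^0\|_{P,q}\,(4a^2/c^2)^{1/2-1/q},
\]
which is $o_p(1)$. \qed

\section{Two Examples on the Assumptions}\label{app:examples}

These examples play no part in the proof. They show that, even when $M$ is nonsingular, Assumptions~1--2 of \citet{GSYZ} must be supplemented by some control of the ratio \eqref{eq:heta} and of spurious roots.

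\begin{example}
Take an instance of their model with $M$ nonsingular. Add to $U$ a coordinate $U_*$ that is uniform on $[0,1]$, independent of everything else, and absent from $\pi$. Let $\wh\eta=\eta^0$, except that $\wh\eta_3=\eta_3^0/(n+1)$ when $U_*\le n^{-2/3}$. Then $\|\wh\eta-\eta^0\|_{P,2}=O(n^{-1/3})$, so their Assumption~2 holds. The set $\mathcal I=\{i:U_{*i}\le n^{-2/3}\}$ has $n^{1/3}\{1+o_p(1)\}$ elements, and the first block of $F_n$ is
\[
\Pn\{\rho(\theta)A/B\}+\sum_{i\in\mathcal I}\rho_i(\theta)A_i/B_i.
\]
At any $\theta=\theta^0+O_p(n^{-1/2})$ this equals $\sum_{i\in\mathcal I}S_i+O_p(1)$. It diverges in probability, because $n^{-1/6}\sum_{i\in\mathcal I}S_i\xrightarrow{d}N(0,M)$. So no sequence of roots is root-$n$ consistent.
\end{example}

\begin{example}
Let $d=1$, let $U$ be absent, and let $Y_0$ and $Z$ be binary and dependent, so that their completeness condition holds. An assignment model is then a plane curve $\theta\mapsto(r_0(\theta),r_1(\theta))$, giving the odds at $Y_0=0$ and $Y_0=1$. Nonzero velocity at $\theta^0$ gives $M>0$. The first coordinate of $\mu$ is
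\[
-\sum_{y=0}^1\ell_y\{r_y(\theta)-r_y(\theta^0)\},\qquad \ell_y=\E\{(1-T)1(Y=y)A/B\}.
\]
It vanishes on a line that depends on the curve only through its position and velocity at $\theta^0$. Choose a smooth injective curve that crosses this line again, transversally, at some $\theta'\ne\theta^0$ interior to $\calB_1$. The parameter is identified. Yet even with $\wh\eta=\eta^0$, the sample equation for $\theta$ changes sign near $\theta'$ with probability tending to one, and so it has an inconsistent root.
\end{example}

\end{document}
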